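# Transformers Learn Hidden Markov Models in Context: A Short Proof via Area Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Ye, Han and Zhang (2025) showed that a Transformer with $\mathcal O(\ln L+T)$ layers can predict an observable low-rank Hidden Markov Model (HMM) from demonstrations of length $L$, provided that its finite-memory predictor is linear. Their proof draws on a filter stability theorem, a construction for in-context regression, and matrix concentration. We give a short proof whose only external ingredient is the bounded differences inequality. It rests on two facts: (i) the square root of the area spanned by two unnormalized filters, summed over the next observation, contracts by a factor $\sqrt{1-\gamma^2}$; (ii) one ReLU attention head performs an exact gradient step on one-hot windows. The resulting Transformer has $T+1$ layers, and every term of the error bound is at least as good as the original one.

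## 1 Introduction

Transformers can learn a new sequence model from a few examples placed in their context. Hidden Markov Models are a natural test of this ability, since the best prediction depends on the whole history through a state that is never seen. Hao et al. (2025) studied HMMs with $p$ symbols, transition rank $d$ and observability coefficient $\gamma$. Given $n$ demonstrations of length $L$, whose sample covariance has eigenvalues at least $\alpha$, their Theorem 1 provides an $\mathcal O(\ln L+T)$-layer Transformer with expected $\ell_1$ prediction error

$$
\mathcal O\big(de^{-\gamma^4L}\big)+\mathcal O\big(pL^{1/2}e^{-\alpha T/(2L)}\big)+\mathcal O\Big(\frac{pL\sqrt{\ln(nLp)}}{\sqrt n\,\alpha}+\frac{Ld}{\alpha}e^{-\gamma^4L}\Big). \tag{1}
$$

The idea is to forget all but a recent window and to regress the next symbol on that window. The complete argument is much longer than this description suggests. Its hardest step, the exponential forgetting, is imported from the theory of partially observable decision processes. Its Transformer stores a regression matrix in every token and updates it with $2p$ heads per layer.

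In this work, we keep the idea and prove each step directly, including the forgetting.

1. **Model approximation.** We measure the distance between two filters by the sum of their absolute $2\times2$ minors. Applying observability to a single Gaussian vector shows that this quantity contracts. No divergences or case distinctions are needed, and the exponential rate is sharp.
2. **Transformer construction.** One layer copies the windows, and one single-head layer is then repeated $T$ times. The computation is exact with finite weights. It needs no stored regression matrix and no separate prediction layer.
3. **Error analysis.** One linear recursion and one scalar concentration inequality control optimization and generalization together. They use the eigenvalue bound only on the span of the windows. This matters because a bound on the full space cannot hold when $L\ge3$.

### 1.1 Related works

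The closest work is Hao et al. (2025). From it we take the reduction to regression, the use of rotated position embeddings to find neighboring tokens, and the use of the delimiter to select training examples. Their regression layers follow Bai et al. (2023). Ours follow von Oswald et al. (2023) and Cheng et al. (2024), who update residuals in place of weights.

For forgetting, Hao et al. invoke Theorem 14 of Uehara et al. (2022), a low-rank version of the stability theorem of Golowich et al. (2022). Our replacement uses exterior products, a classical tool in filtering (Atar and Zeitouni, 1997). The new ingredient is the one-step inequality in Lemma 2. Appendix A gives further background.

## 2 Problem setup

We use the architecture and the input format of Hao et al. (2025).

### 2.1 Transformer Architecture

**Attention head.** A head maps a matrix $M$, with one row in $\mathbb R^D$ per token, to $\sigma(MQK^\top M^\top)MV$. The model permits softmax or entrywise ReLU for $\sigma$, and we use only ReLU. Specifying a head thus amounts to giving a *score*, bilinear in rows $t$ and $s$, and a *value*, linear in row $s$.

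**Transformer.** A layer adds the outputs of its heads to its input. A Transformer $\mathrm{TF}$ is a composition of layers.

### 2.2 In-context Learning for Hidden Markov Model

The HMM has a finite state space $\mathcal H$ and $p$ symbols, identified with the basis vectors of $\mathbb R^p$. Its transition matrix $P$ and emission matrix $\mathbb T$ are column-stochastic. The prompt lists $n$ independent demonstrations $o_{i,1:L}$, each started from a state law $\pi$ and followed by a delimiter. It ends with an independent test sequence $o_{\mathrm{test},1:k-1}$, where $k>L$, and one blank token. We exclude degenerate cases by taking $p,L\ge2$.

Put $N=n(L+1)+k$ and $\theta=1/(1000nk)$. Row $t$ of the input $M_0\in\mathbb R^{N\times D}$ is

$$
\big(x_t,\ \chi_t,\ \sin t\theta,\ \cos t\theta,\ 0_{D-p-5},\ 1,\ \mathbf 1\{t>n(L+1)\}\big).
$$

Here $x_t\in\mathbb R^p$ is the symbol at position $t$, or zero at a delimiter or the blank, and $\chi_t$ is the delimiter indicator. The prediction $\mathrm{read}(\mathrm{TF}(M_0))$ consists of the first $p$ entries of the last output row. We need $D\ge p(L+1)+6$, which follows from the original requirement $D\ge2p^2L$.

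## 3 Theoretical analysis

**Notation.** Inequalities between vectors are entrywise, and $\Delta(\mathcal H)$ is the probability simplex. A *window* is a word of length $L-1$, stacked into a vector in $\mathbb R^{p(L-1)}$. Let $\mathcal V$ be the span of all windows. We write

$$
z_i=o_{i,1:L-1},\qquad y_i=o_{i,L},\qquad z_{\mathrm{test}}=o_{\mathrm{test},k-L+1:k-1},\qquad \Sigma=\frac1n\sum_{i=1}^nz_iz_i^\top .
$$

For the HMM started from $b\in\Delta(\mathcal H)$, let $\mathbb E_b$ denote expectation, and let $q_b(o_{1:t})\in\mathbb R^p$ be the conditional law of $o_{t+1}$ given $o_{1:t}$.

### 3.1 Low-rank HMM

**Assumption 1 (Low rank).** There are maps $w^*,\psi^*:\mathcal H\to\mathbb R^d$ with $P(h'|h)=w^*(h')^\top\psi^*(h)$.

We call $\nu\in\Delta(\mathcal H)$ a *reference prior* if $\pi$ and all columns of $P$ are at most $(d+1)\nu$. The only role of Assumption 1 is to guarantee that such a prior exists (Lemma 3).

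**Assumption 2 (Observability).** For some $\gamma\in(0,1]$, all $b,b'\in\Delta(\mathcal H)$ satisfy $\|\mathbb Tb-\mathbb Tb'\|_1\ge\gamma\|b-b'\|_1$.

By scaling, this says that $\|\mathbb T\xi\|_1\ge\gamma\|\xi\|_1$ whenever the entries of $\xi$ sum to zero. It forces the predictor to forget its prior.

**Lemma 1 (Model approximation).** *Under Assumption 2, let $b,\nu\in\Delta(\mathcal H)$ satisfy $b\le\kappa\nu$. Then for every $t\ge1$,*

$$
\mathbb E_b\|q_b(o_{1:t})-q_\nu(o_{1:t})\|_1\le2\sqrt\kappa\,(1-\gamma^2)^{t/2}.
$$

We prove this in Appendix B. The finite-memory model $\mathbb P_L$ of Hao et al. is the predictor $q_\nu$ on windows. They assume that it is linear, in the paragraph preceding their Lemma 1. We give this standing hypothesis a number.

**Assumption 3 (Linearity).** There are a reference prior $\nu$ and a matrix $W_*\in\mathbb R^{p\times p(L-1)}$ such that, for every window $z$, the vector $W_*z$ is a probability vector and equals $q_\nu(z)$ whenever the latter is defined.

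Hao et al. take $\nu$ from a G-optimal design. They leave $\pi$ unspecified and analyze each demonstration as a window of a longer run, so that $\pi$ is a mixture of columns of $P$. Their prior is then a reference prior (Appendix C). We allow any $\pi$ and any reference prior.

### 3.2 Main results

**Assumption 4 (Sample covariance).** For some $\alpha>0$, we have $w^\top\Sigma w\ge\alpha\|w\|_2^2$ for all $w\in\mathcal V$.

The original condition $\lambda_{\min}(\Sigma)\ge\alpha$ implies this one. For $L\ge3$, however, the original condition is never met, because $(\mathbf 1_p,-\mathbf 1_p,0,\dots,0)$ is orthogonal to every window. Restricting to $\mathcal V$ removes this degeneracy. For example, a fully observed chain with positive $\pi$ and $P$ satisfies Assumptions 1–3, and it satisfies Assumption 4 with probability tending to one as $n\to\infty$.

**Theorem 1.** *For every $T\ge0$ there is a $(T+1)$-layer Transformer, depending only on $n,k,p,L,D,T$, with the following property. Suppose that Assumptions 1–3 hold, and put*

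$$
\varepsilon=2\sqrt{d+1}\,(1-\gamma^2)^{(L-1)/2}.
$$

*With probability at least $1-1/n$ over the demonstrations, whenever Assumption 4 holds,*

$$
\begin{aligned}
&\mathbb E_{\mathrm{test}}\big\|\mathbb P(\cdot\,|\,o_{\mathrm{test},1:k-1})-\mathrm{read}(\mathrm{TF}(M_0))\big\|_1\\
&\qquad\le\underbrace{\varepsilon}_{\text{model approximation}}+\underbrace{p\sqrt L\,e^{-\alpha T/L}}_{\text{optimization}}+\underbrace{\frac L\alpha\Big(\frac{\sqrt{2p}+\sqrt{8\ln n}}{\sqrt n}+\varepsilon\Big)}_{\text{generalization}}.
\end{aligned}\tag{2}
$$

**Comparison of errors.** Integrating $1/(1-s)\ge4s$ over $[0,\gamma^2]$ gives $\sqrt{1-\gamma^2}\le e^{-\gamma^4}$. Hence $\varepsilon\le2e\sqrt{d+1}\,e^{-\gamma^4L}$. So (2) implies (1) term by term, with absolute constants and with the exponents exactly as written there.

**Layerwise modeling.** The first layer gathers local features using positions alone. The remaining layers never read the position embeddings. The construction therefore retains the division between lower and upper layers that Hao et al. observed in trained models.

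## 4 Transformer Construction and Proof for Theorem 1

We first build a Transformer that outputs $W_Tz_{\mathrm{test}}$, where

$$
W_0=0,\qquad W_{j+1}=W_j+\frac1{nL}\sum_{i=1}^n(y_i-W_jz_i)z_i^\top . \tag{3}
$$

We then compare $W_T$ with $W_*$.

### 4.1 Transformer Construction

**Copying the windows.** For an integer $a$ with $|a|\le L$, consider the score

$$
\frac{\cos((t-s-a)\theta)-\cos\theta}{1-\cos\theta}.
$$

It is bilinear in $(\sin t\theta,\cos t\theta,1)$ and $(\sin s\theta,\cos s\theta,1)$. Since $|t-s-a|\,\theta<1$, its ReLU is exactly $\mathbf 1\{s=t-a\}$. A head with this score copies any chosen coordinates of row $t-a$ into row $t$, and it writes zero if that row does not exist.

The first layer has one such head for each $a=-1,0,\dots,L-1$. It fills $pL+1$ empty coordinates of row $t$ with

$$
g_t=\chi_{t+1},\qquad r_t=x_t,\qquad \bar z_t=(x_{t-L+1},\dots,x_{t-1}).
$$

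The gate $g_t$ equals one exactly at the last symbol of each demonstration. For the $i$-th demonstration, this row has $(\bar z_t,x_t)=(z_i,y_i)$. The final row has $(\bar z_N,x_N)=(z_{\mathrm{test}},0)$.

**Gradient descent and prediction.** Each of the next $T$ layers has a single head, with score $\bar z_t^\top\bar z_s-L(1-g_s)$. Since $0\le\bar z_t^\top\bar z_s\le L$, the ReLU of this score is $g_s\,\bar z_t^\top\bar z_s$. The value takes the current $r$-block of row $s$, divided by $nL$, and places it with a plus sign in the $x$-block and a minus sign in the $r$-block.

After $j$ of these layers, the two blocks of row $t$ hold

$$
x_t+W_j\bar z_t\qquad\text{and}\qquad x_t-W_j\bar z_t .
$$

Indeed, this is true for $j=0$. If it is true for $j$, the next head adds to the first block, and subtracts from the second, the vector

$$
\frac1{nL}\sum_{i=1}^n(y_i-W_jz_i)\,z_i^\top\bar z_t=(W_{j+1}-W_j)\bar z_t .
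$$

Taking $t=N$ gives $\mathrm{read}(\mathrm{TF}(M_0))=W_Tz_{\mathrm{test}}$.

*Remark.* The doubling scheme of Hao et al. also applies here. Once lags $0,\dots,a-1$ are stored, one head with shift $a$ supplies up to $a$ further lags. So the first layer can be replaced by $\lceil\log_2L\rceil+2$ single-head layers of the same width.

### 4.2 Error Analysis

**Model approximation.** Condition on $o_{\mathrm{test},1:k-L}$. The law $b$ of the next hidden state is a mixture of columns of $P$, so $b\le(d+1)\nu$. By the Markov property, $z_{\mathrm{test}}$ is generated by the HMM started from $b$, and the true prediction is $q_b(z_{\mathrm{test}})$. Applying Lemma 1 to this $b$, and also to $\pi$, gives

$$
\mathbb E\|\mathbb P(\cdot\,|\,o_{\mathrm{test},1:k-1})-W_*z_{\mathrm{test}}\|_1\le\varepsilon,\qquad \mathbb E\|q_\pi(z_i)-W_*z_i\|_1\le\varepsilon. \tag{4}
$$

**The recursion.** For a matrix $W$ with $p$ rows, let $\|W\|$ be the sum of the Euclidean norms of its rows. Then $\|W\|\le\sqrt p\,\|W\|_F$, and $\|Wz\|_1\le\sqrt L\,\|W\|$ for every window $z$. By (4), the left side of (2) is at most

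$$
\varepsilon+\sqrt L\,\|W_T-W_*\|. \tag{5}
$$

We may take the rows of $W_*$ in $\mathcal V$, since projecting them onto $\mathcal V$ changes no $W_*z$. The rows of each $W_j$ also lie in $\mathcal V$. Set $X_i=(y_i-W_*z_i)z_i^\top$ and $G=\frac1n\sum_iX_i$. Then (3) reads

$$
W_{j+1}-W_*=(W_j-W_*)(I-\Sigma/L)+G/L .
$$

The symmetric matrix $\Sigma$ preserves $\mathcal V$ and has trace $L-1$. Under Assumption 4, its eigenvalues on $\mathcal V$ therefore lie in $[\alpha,L]$. So $I-\Sigma/L$ multiplies the norm of each row by at most $1-\alpha/L$, and summing a geometric series yields

$$
\|W_T-W_*\|\le e^{-\alpha T/L}\|W_*\|+\|G\|/\alpha . \tag{6}
$$

**Optimization error.** Let $z$ be a uniformly random window and let $w\in\mathcal V$. The $L-1$ blocks of $w$ have a common coordinate average $c$, because every window has this property. The blocks of $z$ are independent, so adding the variance and the squared mean gives

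$$
\mathbb E(w^\top z)^2=\Big(\frac{\|w\|_2^2}p-(L-1)c^2\Big)+(L-1)^2c^2\ge\frac{\|w\|_2^2}p .
$$

As $W_*z$ is a probability vector, $\|W_*\|_F^2\le p\,\mathbb E\|W_*z\|_2^2\le p$. Hence $\|W_*\|\le p$.

**Generalization error.** The $X_i$ are i.i.d., with $\|X_i\|\le2\sqrt L$ and $\|X_i\|_F^2\le2L$. Since $\mathbb E[y_i|z_i]=q_\pi(z_i)$, (4) gives $\|\mathbb EG\|\le\sqrt L\,\varepsilon$. Therefore

$$
\mathbb E\|G\|\le\|\mathbb EG\|+\sqrt{p\,\mathbb E\|G-\mathbb EG\|_F^2}\le\sqrt L\,\varepsilon+\sqrt{2pL/n}.
$$

Replacing one demonstration changes $\|G\|$ by at most $4\sqrt L/n$. By bounded differences (Lemma 4), with probability at least $1-1/n$,

$$
\|G\|\le\sqrt L\,\Big(\varepsilon+\frac{\sqrt{2p}+\sqrt{8\ln n}}{\sqrt n}\Big).
$$

Substituting the bounds on $\|W_*\|$ and $\|G\|$ into (6), and then into (5), proves Theorem 1. $\square$

## 5 Conclusion

The main theorem of Hao et al. (2025) follows from an area inequality, a repeated attention head and a linear recursion. The argument also shows that memory $\mathcal O(\gamma^{-2}\ln(2d/\varepsilon))$ suffices for approximation error $\varepsilon$, improving on the factor $\gamma^{-4}$. Linearity remains a restrictive hypothesis, as in the original result, although Lemma 1 does not use it. We have not treated their extension to multi-step observability.

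## Appendix A. Related works

**Transformers on HMMs.** Dai et al. (2026) construct Transformers that run gradient descent on the cross-entropy loss with window features. Their construction theorem concerns emulating that algorithm and does not state a prediction bound such as (1).

**Filter stability.** Assumption 2 goes back to Even-Dar et al. (2007). For $S$ states, Golowich et al. (2022) prove through divergence estimates that memory $\mathcal O(\gamma^{-4}\ln(S/\varepsilon))$ suffices, as does $\mathcal O(\gamma^{-2}\ln^2(S/\varepsilon))$. The idea of contracting the square root of a potential is present in their work. Lemma 1 with uniform $\nu$ gives $\mathcal O(\gamma^{-2}\ln(S/\varepsilon))$, a bound we have not seen elsewhere. Dobson et al. (2026) recover quasipolynomial planning by a route that avoids filter stability.

**Exterior products and areas.** Benoist et al. (2017) sum norms of exterior squares over observation words to study quantum trajectories; see also the Lyapunov approach of Bompais et al. (2026). Our potential $A(u,v)$ below is twice the area of the planar Minkowski sum of the segments $[0,(u_h,v_h)]$. In that language, the positivity of the matrix $C$ below is Minkowski's mixed-area inequality, and Lemma 2 is a Brunn–Minkowski inequality with a gain from observability. The Gaussian step is the standard embedding of $\ell_2$ into $L_1$. The proof assumes none of these facts.

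## Appendix B. Proof for Lemma 1

For a symbol $o$, let $\tau_o=\mathbb T(o|\cdot)\in\mathbb R^{\mathcal H}$ and $B_o=P\,\mathrm{diag}(\tau_o)$. For $u,v\in\mathbb R^{\mathcal H}$, define

$$
A(u,v)=\sum_{h,h'}|u_hv_{h'}-u_{h'}v_h| .
$$

**Lemma 2 (Area contraction).** *Under Assumption 2, if $0\le u\le\kappa v$ for some $\kappa>0$, then*

$$
\sum_o\sqrt{A(B_ou,B_ov)}\le\sqrt{1-\gamma^2}\,\sqrt{A(u,v)} .
$$

*Proof.* Let $\Gamma_{hh'}=|u_hv_{h'}-u_{h'}v_h|$. The $(i,j)$ minor of the pair $(B_ou,B_ov)$ equals

$$
\sum_{h,h'}P(i|h)P(j|h')\,\tau_o(h)\tau_o(h')\,(u_hv_{h'}-u_{h'}v_h).
$$

Taking absolute values and summing over $i,j$ gives $A(B_ou,B_ov)\le\tau_o^\top\Gamma\tau_o$. If $\Gamma=0$ we are done. Otherwise rescale $u$ so that $A(u,v)=1$. Then $m=\Gamma\mathbf 1$ is a probability vector, and the matrix

$$
C=mm^\top-\Gamma\qquad\text{satisfies}\qquad C\mathbf 1=0,\quad C_{hh}=m_h^2 .
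$$

We claim that $x^\top Cx\ge0$ for all $x$. Since $C\mathbf 1=0$, we may shift $x$ by a multiple of $\mathbf 1$ so that $\sum_hv_hx_h=0$. Write $u_h=f_hv_h$ with $f_h\ge0$. Then

$$
\Gamma_{hh'}=v_hv_{h'}|f_h-f_{h'}|=v_hv_{h'}\int_0^\infty\big(\mathbf 1\{f_h>s\}-\mathbf 1\{f_{h'}>s\}\big)^2\,ds .
$$

When the square is expanded, only the cross term contributes to $x^\top\Gamma x$. Thus

$$
x^\top\Gamma x=-2\int_0^\infty\Big(\sum_{h:f_h>s}v_hx_h\Big)^2ds\le0,
$$

which proves the claim.

Now let $\xi$ be a centered Gaussian vector with covariance $C$. Its entries sum to zero almost surely, so $\mathbb E\|\mathbb T\xi\|_1\ge\gamma\,\mathbb E\|\xi\|_1$. The mean absolute value of a centered Gaussian is a fixed multiple of its standard deviation. With $\sigma_o=(\tau_o^\top C\tau_o)^{1/2}$, we obtain

$$
\sum_o\sigma_o\ge\gamma\sum_hm_h=\gamma .
$$

Finally, the numbers $\mu_o=\tau_o^\top m$ are nonnegative and sum to one, and $\mu_o^2-\sigma_o^2=\tau_o^\top\Gamma\tau_o\ge0$. By Cauchy–Schwarz,

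$$
\sum_o\sqrt{\tau_o^\top\Gamma\tau_o}=\sum_o\sqrt{(\mu_o-\sigma_o)(\mu_o+\sigma_o)}\le\sqrt{1-\Big(\sum_o\sigma_o\Big)^2}\le\sqrt{1-\gamma^2}.\qquad\square
$$

*Proof of Lemma 1.* For a word $\omega=o_{1:t}$, put $B_\omega=B_{o_t}\cdots B_{o_1}$, $u=B_\omega b$ and $v=B_\omega\nu$. Then $0\le u\le\kappa v$, and $\omega$ has probability $\|u\|_1$ under $b$. If $u\ne0$, then $q_b(\omega)=\mathbb Tu/\|u\|_1$ and $q_\nu(\omega)=\mathbb Tv/\|v\|_1$. Let $\delta\le2$ be the $\ell_1$ distance between these predictions. Since $\mathbb T$ does not increase $\ell_1$ norms,

$$
\|u\|_1\|v\|_1\,\delta\le\sum_h\Big|\sum_{h'}(u_hv_{h'}-u_{h'}v_h)\Big|\le A(u,v).
$$

Together with $\|u\|_1\delta\le2\kappa\|v\|_1$, this gives $(\|u\|_1\delta)^2\le2\kappa A(u,v)$. Summing over words and applying Lemma 2 $t$ times, we get

$$
\mathbb E_b\|q_b(o_{1:t})-q_\nu(o_{1:t})\|_1\le\sum_\omega\sqrt{2\kappa A(B_\omega b,B_\omega\nu)}\le(1-\gamma^2)^{t/2}\sqrt{2\kappa A(b,\nu)} .
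$$

The lemma follows from $A(b,\nu)\le2$. $\square$

*Remark.* The base $\sqrt{1-\gamma^2}$ cannot be improved. Take two states with $P=I$, and report the state correctly with probability $(1+\gamma)/2$. Let $b$ be a point mass and let $\nu$ be uniform. For even $t$, the words containing both symbols equally often have total probability at least $(1-\gamma^2)^{t/2}/(t+1)$. On these words the two predictions are at distance $\gamma$.

## Appendix C. Technical Lemmas

**Lemma 3 (Reference prior).** *Under Assumption 1, a reference prior exists.*

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $r=\operatorname{rank}P\le d$, and choose $r$ columns of $P$ spanning the largest $r$-dimensional volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. It is therefore at most their sum. Let $\nu$ be the average of these $r$ columns and $\pi$. $\square$

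*Remark.* The G-optimal prior dominates the columns in the same way. It is $\nu=P\rho$, where $\rho\in\Delta(\mathcal H)$ is such that $\Lambda=\sum_h\rho_h\psi^*(h)\psi^*(h)^\top$ is invertible on the span of the features and $\psi^*(h)^\top\Lambda^{-1}\psi^*(h)\le d$ for all $h$. By Cauchy–Schwarz,

$$
P(\cdot|h)=\sum_{h'}\rho_{h'}\big(\psi^*(h')^\top\Lambda^{-1}\psi^*(h)\big)P(\cdot|h')\le d\,\nu .
$$

So it is a reference prior whenever $\pi$ is a mixture of columns of $P$.

**Lemma 4 (Bounded differences; McDiarmid, 1989).** *Let $F$ be a real function of $n$ independent random variables, and suppose that changing any one of them changes $F$ by at most $c$. Then for every $s\ge0$,*

$$
\mathbb P(F>\mathbb EF+s)\le\exp\big(-2s^2/(nc^2)\big).
$$
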